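# Provenance in Ontology-based Data Access without Idempotency

Claude

*Autonomous unpublished manuscript*

**Abstract.** In ontology-based data access (OBDA), the semiring provenance of a query can be an infinite power series. Calvanese et al. (2019) asked whether this series has a finite representation that supports numerical computation. We answer the question for DL-Lite$_R$, under the unique name assumption, by determining which series occur. Rooted conjunctive queries over DL-Lite$_{core}$ have rational provenance. Up to a rational summand and a monomial substitution, and allowing shared labels, rooted queries over DL-Lite$_R$ yield exactly the generating series of polynomially bounded NP minimization problems with unary input. In the same sense, arbitrary conjunctive queries over either logic yield exactly the series obtained when the NP machine may also branch universally a linear number of times. For positive rational weights, convergence is decidable and a finite value can be approximated to any precision. Comparing the value with a rational number is undecidable for a fixed DL-Lite$_{core}$ ontology and a fixed query, even if every axiom, mapping and tuple has its own label.

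## 1 Introduction

An OBDA system answers queries over relational sources through mappings and an ontology, typically written in DL-Lite$_R$ [Calvanese et al., 2007]. Semiring provenance [Green et al., 2007] records how an answer was obtained. The inputs carry variables, the answer receives a polynomial, and substituting numbers for the variables gives multiplicities, costs or confidence scores.

Calvanese et al. [2019] combined the two by annotating tuples, mappings and axioms. They observed that cyclic axioms make the provenance infinite, and recovered finiteness by assuming idempotency. That assumption excludes ordinary arithmetic. They therefore closed by asking whether the infinite provenance can be represented finitely and used numerically.

For Datalog there is a classical answer: the provenance solves a finite algebraic system [Green et al., 2007]. Since DL-Lite axioms have a single premise, one might expect a linear system and a rational series. However, a monomial is entailed twice only if it occurs twice in *every* model, and different monomials can be minimized by different models.

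**Example 1.** Let $\mathsf{Project}(c_1)$ and $\mathsf{Project}(c_2)$ both have annotation $\gamma$. Annotate $\mathsf{Project}\sqsubseteq\exists\mathsf{auditedBy}$ with $r$ and $\exists\mathsf{auditedBy}^-\sqsubseteq\mathsf{Auditor}$ with $s$. Consider the Boolean query
$$\mathsf{Auditor}(y')\wedge\mathsf{auditedBy}(c_1,y)\wedge\mathsf{auditedBy}(w,y)\wedge\psi(w).$$
Here $\psi$ uses other predicates, which no existential axiom affects, and $\psi(c_i)$ has provenance $G_i$. If the projects have different auditors, there are two choices for $y'$. If they share one, there are two choices for $w$. The entailed provenance is therefore $\gamma^3r^3s\cdot\min(2G_1,\,G_1+G_2)$, with the minimum taken separately for each monomial. ◁

We determine what such minima can express. A query is *rooted* if each of its connected components mentions an individual. Under the unique name assumption, the provenance belongs to the following classes.

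| | rooted queries | arbitrary queries |
|---|---|---|
| DL-Lite$_{core}$ | rational series | LU-series |
| DL-Lite$_R$ | NP-series | LU-series |

The coefficients of an *NP-series* are the optima of a polynomially bounded NP minimization problem with unary input. For an *LU-series*, the machine may also make linearly many universal choices. The three non-rational entries are exact. If labels may be shared, every series of the class occurs, up to a rational summand and a monomial substitution (Section 3).

We then turn to numerical evaluation (Section 4). The set of entailed monomials always has a finite description. For positive rational weights, convergence is decidable and a finite value is a computable real. Exact comparison with a rational number is undecidable, even with unique labels. Hence no computable representation of provenance supports exact numerical reasoning in general. All proofs are in the appendix.

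## 2 Basic Definitions

A *monomial* is a non-empty commutative product of provenance variables. We identify products, including the empty product $1$, with their exponent vectors. The coefficient of $m$ in a series $F$ is $[m]F$, and $\le$ and $\min$ act coefficientwise. We call a series *rational* if it is a finite sum of terms
$$\frac{u}{(1-v_1)\cdots(1-v_s)}$$
with monomials $u,v_1,\dots,v_s$ and $s\ge0$. This is narrower than the usual notion.

A set of products is *linear* if it has the form $uv_1^*\cdots v_s^*$, and the $v_i$ are its *periods*. A finite union of linear sets is *semilinear*. We use the following facts, all of them effective [Parikh, 1966; Ginsburg and Spanier, 1966; Eilenberg and Schützenberger, 1969].

- Semilinear sets are exactly the sets definable in Presburger arithmetic.
- They are closed under product and star.
- Each is a finite disjoint union of linear sets with linearly independent periods.

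Membership in a fixed semilinear set is decidable in polynomial time.

**Annotated OBDA.** We use the framework of Calvanese et al. [2019]. A *role* $S$ is a role name or its inverse. A *basic concept* is a concept name or has the form $\exists S$. A DL-Lite$_R$ ontology $\mathcal O$ is a finite set of *positive* inclusions $(Z\sqsubseteq Z',p)$ and *negative* inclusions $(Z\sqsubseteq\neg Z',p)$. Here $Z,Z'$ are both basic concepts or both roles, and $p$ is a monomial. DL-Lite$_{core}$ has no inclusions between roles.

An *instance* $\mathcal K$ consists of an ontology $\mathcal O$, a mapping $\mathcal M$ given by conjunctive GAV rules, and a database $\mathcal D$. Each rule and each tuple carries a variable. An application of a rule yields an assertion, annotated with the product of the variables of the rule and of the tuples matched by its body atoms. These assertions form the set $\mathcal M(\mathcal D)$. The instance has *unique labels* if its axioms, rules and tuples carry pairwise distinct variables.

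Every finite set of assertions with annotations of degree at least two is some $\mathcal M(\mathcal D)$. For the annotation $pz_1\cdots z_s$, use a rule labelled $p$ that joins $s$ fresh one-tuple relations labelled $z_1,\dots,z_s$.

An *interpretation* consists of a domain and a set of facts $A(d,u)$ and $R(d,d',u)$, where $u$ is a monomial. We also write $R^-(d',d,u)$ for $R(d,d',u)$, and $\exists S(d,u)$ if some $S(d,d',u)$ holds. The inclusion $(Z\sqsubseteq Z',p)$ is satisfied if $Z(\vec d,u)$ implies $Z'(\vec d,up)$. The inclusion $(Z\sqsubseteq\neg Z',p)$ is satisfied if these two facts never hold together. A *model* satisfies $\mathcal O$ and contains $\mathcal M(\mathcal D)$.

All instances are assumed satisfiable. We make the unique name assumption (UNA), which Calvanese et al. [2019] do not discuss but which is usual for DL-Lite and for counting.

**Annotated Queries.** A *Boolean conjunctive query* (BCQ) is an existentially closed conjunction of atoms $A(t_1,t)$ and $R(t_1,t_2,t)$. The last term $t$ is a monomial or a query variable ranging over monomials. A BCQ is *standard* if its last terms are distinct fresh variables, and we then omit them. It is *rooted* if every variable ranging over elements is connected to an individual name through role atoms.

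A *match* assigns values to all variables so that all atoms become facts. It is an *$m$-match* if the annotations of the atoms multiply to $m$. The coefficient of $m$ in $\mathsf{prov}_{\mathcal I}(q)$ is the number of $m$-matches in $\mathcal I$.

**Reasoning Problems.** The *provenance* of $q$ with respect to $\mathcal K$ is
$$\mathsf{Prov}_{\mathcal K}(q)=\min_{\mathcal I\models\mathcal K}\mathsf{prov}_{\mathcal I}(q).$$
For a non-zero polynomial $p$, the entailment $\mathcal K\models(q,p)$ of Calvanese et al. holds exactly when $p\le\mathsf{Prov}_{\mathcal K}(q)$. So this series is the object that their question concerns.

A *weighting* $\nu$ assigns a positive rational number to each variable. It gives a series $F$ the value $\nu(F)=\sum_m([m]F)\,\nu(m)\in[0,\infty]$. We study the form of $\mathsf{Prov}_{\mathcal K}(q)$ and the computation of its value.

## 3 Characterizing the Provenance of a Query

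For $\vec n\in\mathbb N^d$, write $N=n_1+\dots+n_d+2$.

**Definition 1.** Let $f:\mathbb N^d\to\mathbb N$ be bounded by a polynomial in $N$, and let $F=\sum_{\vec n}f(\vec n)\,t_1^{n_1}\cdots t_d^{n_d}$. Consider the problem of deciding $f(\vec n)\le j$, with $\vec n$ and $j$ in unary.

- $F$ is an *NP-series* if this problem is in NP.
- $F$ is an *LU-series* if an alternating Turing machine decides it in polynomial time with $O(N)$ binary universal branchings on each computation path. ◁

We first show that provenance lies in these classes, and then that it exhausts them.

**Part 1: Upper Bounds.** A monomial may have exponentially many derivations, but its entailed multiplicity is small.

**Lemma 1.** *From $\mathcal K$ and $q$ one can compute a polynomial $\beta$ such that $[m]\mathsf{Prov}_{\mathcal K}(q)\le\beta(\deg m)$ for all $m$.*

In two cases, one model minimizes all coefficients at once. This gives a finite representation that can be evaluated exactly.

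**Theorem 1.** *Suppose that (i) $\mathcal O$ is in DL-Lite$_{core}$ and $q$ is rooted, or (ii) no positive inclusion of $\mathcal O$ has a right-hand side $\exists S$. Then $\mathsf{Prov}_{\mathcal K}(q)$ is rational, and an expression for it is computable. For fixed $\mathcal O$, $\mathcal M$ and $q$, this takes time polynomial in the size of $\mathcal D$.*

In general, a model chooses which anonymous elements to identify. By Lemma 1, polynomially many elements suffice as targets of these identifications. The choices are made along a tree of depth at most $\deg m$, which an alternating machine can traverse. For rooted queries, a table of polynomial size describes all of them.

**Theorem 2.** *For every DL-Lite$_R$ instance $\mathcal K$ and every BCQ $q$, the series $\mathsf{Prov}_{\mathcal K}(q)$ is an LU-series. If $q$ is rooted, it is an NP-series.*

**Part 2: Realization.** We say that $(\mathcal K,q)$ *realizes* $F(t_1,\dots,t_d)$ if
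$$\mathsf{Prov}_{\mathcal K}(q)=\Psi+u_0\,F(t_1u,\dots,t_du),$$
where $\Psi$ is rational and $u_0,u$ are monomials in variables other than the $t_i$. This identity prescribes every coefficient of the provenance, and $F$ can be read back from it.

**Theorem 3.**

*(a) Every NP-series is realized by a rooted standard BCQ and a DL-Lite$_R$ instance.*

*(b) Every LU-series is realized by a standard BCQ and a DL-Lite$_{core}$ instance.*

*The instances use shared labels and no negative inclusions. They are computable, together with $q,\Psi,u_0,u$, from a machine for the series and its bounds.*

In the proof, exponents serve as addresses of propositional variables, and existential witnesses serve as truth values. A standard query cannot compare two annotations. We therefore multiply the annotations by a semilinear set of complementary monomials, so that the product reaches a designated monomial only when the addresses belong to one clause. The clauses are arranged so that all other products vanish in the minimum over models.

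**Example 2.** Let $f(n)=0$ if a projective plane of order $n$ exists, and $f(n)=1$ otherwise. This defines an NP-series. So the provenance of one rooted query over one finite instance lists all orders of finite projective planes. ◁

The classification also tells us when coefficients can be extracted efficiently. Let E, NE and ESPACE denote deterministic time, nondeterministic time and space $2^{O(n)}$.

**Corollary 1.** *The map $m\mapsto[m]\mathsf{Prov}_{\mathcal K}(q)$ is computable in time polynomial in $\deg m$ for every fixed DL-Lite$_R$ instance and rooted BCQ if and only if $\mathrm E=\mathrm{NE}$. The same holds for arbitrary BCQs if and only if $\mathrm E=\mathrm{ESPACE}$.*

## 4 Evaluating the Provenance of a Query

We begin with what is always possible. The *support* of a series is the set of monomials with non-zero coefficient. It is what remains of the provenance when addition alone is made idempotent.

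**Theorem 4.** *For every DL-Lite$_R$ instance $\mathcal K$ and BCQ $q$, the support of $\mathsf{Prov}_{\mathcal K}(q)$ is effectively semilinear. Given a weighting $\nu$, one can decide whether $\nu(\mathsf{Prov}_{\mathcal K}(q))$ is finite and, if so, compute it to any prescribed precision. It is finite whenever all weights are below $1$.*

Exact evaluation is impossible in general, and shared labels are not the reason. The single choice in Example 1, combined with equivalences between concept names, already exposes the zeros of a polynomial.

**Lemma 2.** *For all $d,\delta\ge1$ there are a DL-Lite$_{core}$ ontology without negative inclusions and a standard BCQ $q$ with the following property. From $p\in\mathbb Z[n_1,\dots,n_d]$ with $2\deg p\le\delta$, one can compute an instance $\mathcal K$ over this ontology, a rational series $\Psi$ and a monomial $\mu$ such that*
$$\mathsf{Prov}_{\mathcal K}(q)=\Psi-\mu\sum_{\vec n\in\mathbb N^d,\ p(\vec n)=0}\ \prod_{j=1}^d\omega(n_j)\,(x_jy_j)^{n_j}.$$
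*Here $\omega(n)=(n+1)\cdots(n+\delta-1)$, and the variables $x_j,y_j$ do not occur in $\mu$. One can require either that the mapping is independent of $p$, or that $\mathcal K$ has unique labels.*

**Theorem 5.** *Let $\nu$ give every variable weight $1/2$. There are a fixed DL-Lite$_{core}$ ontology without negative inclusions and a fixed standard BCQ $q$ for which deciding $\nu(\mathsf{Prov}_{\mathcal K}(q))\ge\theta$, given a rational $\theta$, is $\Pi^0_1$-complete in each of these settings:*

1. *the mapping is fixed, and the database is part of the input;*
2. *the mapping and the database are part of the input, and labels are unique.*

*The same holds with $=$ in place of $\ge$.*

Individual series also escape the usual closed forms. A series is *D-finite* if its partial derivatives of all orders span a finite-dimensional space over the rational functions. D-finite series form a vector space containing all algebraic series [Lipshitz, 1989].

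**Corollary 2.** *Provenance need not be D-finite, and hence need not be algebraic. This happens (i) for standard BCQs over DL-Lite$_{core}$ with unique labels, and (ii) for rooted standard BCQs over DL-Lite$_R$ with shared labels. In case (ii), the equation $\nu(\mathsf{Prov}_{\mathcal K}(q))=\theta$ is also undecidable when $\mathcal K$, $q$ and $\theta$ are the input.*

Thus neither hypothesis of Theorem 1(i) can be dropped.

## 5 Conclusions and Discussion

Giving up idempotency of multiplication alone leaves a finitely representable provenance in DL-Lite$_R$. The difficulty comes from counting repeated monomials over all models. Under the UNA, these counts form a rational series for rooted queries over DL-Lite$_{core}$. In the other three cases of our table, they encode arbitrary computations of the stated kind.

Earlier work on provenance in description logics treats mainly idempotent semirings or sets of annotations [Bourgaux et al., 2020; 2026]. Bourgaux et al. [2022] compare model-based and derivation-based semantics for Datalog. Regular expressions [Luttenberger and Schlund, 2014] and weighted automata [Peñaloza, 2021] have been used to represent infinite provenance, and the support statement of Theorem 4 is in that tradition.

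Our closest technical sources concern counting and bag semantics, where an answer is a single number. The quotients in Theorem 2 adapt the interleavings of Kostylev and Reutter [2015] and their rooted variant due to Bienvenu et al. [2020]. The injectivity argument in Theorem 1 follows Nikolaou et al. [2017] and Bienvenu et al. [2020]. The hardness proofs in these papers also force witnesses into a fixed set by counting them. Encoding Hilbert's tenth problem in multiplicities goes back to Ioannidis and Ramakrishnan [1995]. What is new here is the control of the whole infinite series of a fixed instance.

We do not use the NP upper bound for annotated entailment stated by Calvanese et al. [2019, Theorem 3]. For polynomials with repeated monomials, that bound would imply $\mathrm{NE}=\mathrm{coNE}$. Indeed, our Theorem 3(a) reduces the complement of every unary NP language to such entailments.

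Theorem 3 survives without the UNA if negative inclusions are allowed. With fresh concepts $A,A'$, the statements $(A(a),e^2)$, $(A'(b),e^3)$ and $(A\sqsubseteq\neg A',e)$ force $a\ne b$. We leave open the exact class of series under unique labels, and whether rooted DL-Lite$_R$ queries admit exact evaluation in that case.

## A Proofs for Section 3

Fix $\mathcal K$ and a BCQ $q$ with at most $k$ atoms, where $k\ge2$. Let $X$ and $\mathsf{Ind}$ be their sets of provenance variables and individual names. Let $\rho$ be the number of roles, inverses included.

**The canonical model.** Form a labelled graph on basic concepts and roles. A positive concept inclusion $(B\sqsubseteq B',p)$ gives an edge $B\to B'$ labelled $p$. A positive role inclusion $(S\sqsubseteq T,p)$ gives four edges labelled $p$:
$$S\to T,\qquad S^-\to T^-,\qquad\exists S\to\exists T,\qquad\exists S^-\to\exists T^-.$$
Let $L(Z,Z')$ be the set of products of labels along walks from $Z$ to $Z'$, the empty walk included. This set is semilinear.

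The elements of the canonical model $\mathcal C$ are words $a(S_1,u_1)\cdots(S_n,u_n)$ with $a\in\mathsf{Ind}$. Elements and ordered pairs carry *seeds*. A seed $(Z,u)$ on $\vec d$ *generates* the facts $Z'(\vec d,uv)$ with $v\in L(Z,Z')$. Elements and seeds are defined inductively.

- The seeds of names and of pairs of names are the facts true of them in $\mathcal M(\mathcal D)$, including inverse and existential facts.
- An element $d$ has the child $d'=d(S,u)$ if $\exists S(d,u)$ is generated, unless some $S(d,d'',u)$ is generated where $d''$ is the parent of $d$, or where $d$ and $d''$ are both names.
- This child has the seed $(\exists S^-,u)$. The pair $(d,d')$ has the seed $(S,u)$, and $(d',d)$ has $(S^-,u)$.

Concept and role names are interpreted by the generated facts. A *clash* is a pair of facts that violates a negative inclusion.

**Lemma 3.**

*(a) Every fact involving $d(S,u)$ has an annotation divisible by $u$. The last monomials of its children are proper multiples of $u$.*

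*(b) Let $\mathcal I$ be a model, and fix a witness $\mathrm{wit}(d,S,u)$ for each fact $\exists S(d,u)$ of $\mathcal I$. Then $h(a)=a$ and $h(d(S,u))=\mathrm{wit}(h(d),S,u)$ define a homomorphism $\mathcal C\to\mathcal I$ that preserves annotations.*

*(c) $\mathcal C$ is a model. A quotient of $\mathcal C$ that keeps names apart is a model if and only if it has no clash.*

*Proof.* (a) Divisibility holds by construction. A child with last monomial $u$ would come from the empty walk, so its role would be $S^-$. The parent excludes this child.

(b) By induction on word length, $h$ is defined and maps seeds to facts of $\mathcal I$. It then preserves generated facts, since $\mathcal I$ satisfies the positive inclusions.

(c) A walk from $S$ to $T$ gives a walk from $\exists S$ to $\exists T$ with the same product. So every generated $T(d,d',u)$ comes with a generated $\exists T(d,u)$. Conversely, every generated existential fact has a witness. Thus the facts of $\mathcal C$ are exactly the generated ones, and the positive inclusions hold. They pass to quotients because each has a single premise. Finally, $h$ would map a clash of $\mathcal C$ to a clash of a model. □

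Let $\mathcal C_m$ consist of the names and the elements whose last monomial divides $m$. Put $D=(\deg m+1)^{|X|}$, which bounds the number of divisors of $m$ over $X$. By Lemma 3(a), $\mathcal C_m$ is a forest of depth at most $\deg m$ and branching at most $\rho D$. Every fact whose annotation divides $m$ lies on $\mathcal C_m$.

**Proof of Lemma 1.** Identify anonymous elements with the same last letter. Identified elements have the same seed, and so do identified parent–child pairs. By Lemma 3(a), no parent–child pair becomes a loop or is identified with the reverse of such a pair. Hence the quotient has no clash and is a model.

At most $|\mathsf{Ind}|+\rho D$ of its elements occur in facts whose annotation divides $m$. It therefore has at most $\big((|\mathsf{Ind}|+\rho D)^2D\big)^k$ many $m$-matches. □

**Proof of Theorem 1.** We first show that $\pi\mapsto h\circ\pi$ is injective on matches in $\mathcal C$, for every model $\mathcal I$. This gives $\mathsf{Prov}_{\mathcal K}(q)=\mathsf{prov}_{\mathcal C}(q)$.

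In case (ii), every walk ending in some $\exists S$ uses only role inclusions. So $\mathcal C$ has no anonymous elements, and $h$ is injective by the UNA.

In case (i), fix $d,S,u$. As there are no role inclusions, either all $d'$ with $S(d,d',u)$ are names, or there is only one such $d'$. So $h$ is injective on these elements. If $h\circ\pi=h\circ\pi'$, then $\pi$ and $\pi'$ agree on annotations and names. They agree on the other terms by induction on the distance from a name in $q$.

In both cases, matches use only elements of depth at most $k$. Split the matches into finitely many classes by the initial name and the sequence of roles in the image of each term. Within a class, a match is a vector listing the exponents in these words and in the annotations of the atoms. Whether the words exist and the atoms hold is a Boolean combination of equalities and conditions $u'\in uL(Z,Z')$. So each class is semilinear.

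Decompose each class into disjoint linear sets with independent periods. The monomial of a match depends linearly on its vector. Each linear set thus contributes one term $u/\prod_i(1-v_i)$. No $v_i$ equals $1$, because $\mathcal C$ has only finitely many $m$-matches for each $m$.

Now fix $\mathcal O,\mathcal M,q$, and let $Y$ be the set of their provenance variables. The *data part* of a monomial is its factor outside $Y$. Axioms preserve data parts, and annotations in $\mathcal M(\mathcal D)$ have bounded degree. Refine the classes by the data parts of all words and atoms. This leaves polynomially many classes.

The formula describing the $Y$-exponents in a class depends only on the equalities among its names and data parts, and on the seeds with these names and data parts. Up to renaming, the number of possibilities is bounded independently of $\mathcal D$. Their rational expressions can therefore be precomputed. □

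**Proof of Theorem 2.** Lemma 1 bounds the coefficients. It remains to decide $[m]\mathsf{Prov}_{\mathcal K}(q)\le j$. The instance and the query are fixed, and "polynomial" refers to $\deg m$.

Let $\Lambda$ consist of $\mathsf{Ind}$ and $2k\beta(\deg m)$ further *tags*. A *tagging* is a partial map $\lambda:\mathcal C_m\to\Lambda$ with $\lambda(a)=a$ for all names. The quotient $\mathcal C/\lambda$ identifies elements with the same tag. A set of facts over partly tagged elements is *good* if it has no clash, has at most $j$ many $m$-matches, and these use only tagged elements.

*Claim 1. $[m]\mathsf{Prov}_{\mathcal K}(q)\le j$ if and only if some $\mathcal C/\lambda$ is good.*

A good quotient is a model, which gives one direction. For the other, take a model $\mathcal I$ with the least number of $m$-matches. Let $\Delta$ consist of its named elements and the elements used by these matches. By Lemma 1 we may regard $\Delta$ as a subset of $\Lambda$. For $d\in\mathcal C_m$, put $\lambda(d)=h(d)$ whenever $h(d)\in\Delta$.

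Then $h$ induces a homomorphism $h':\mathcal C/\lambda\to\mathcal I$, so the quotient has no clash. If $\pi$ is an $m$-match in the quotient, then $h'\circ\pi$ lies in $\Delta$. Hence $\pi$ uses only tagged elements, and $h'$ is injective on these. This proves Claim 1.

Call two elements *adjacent* if they are parent and child, or both names. A *pattern of $\lambda$* is the isomorphism type of a connected set of at most $2k$ elements of $\mathcal C_m$. Isomorphisms must preserve names, last letters, tags and parenthood. There are polynomially many decorated graphs of this format, and each determines seeds on its elements and pairs.

For a set $\Pi$ of such graphs, take their disjoint union and identify elements with the same tag. Let $Q(\Pi)$ be the set of facts generated by the seeds, existential facts included.

*Claim 2. $\mathcal C/\lambda$ is good if and only if $Q(\Pi)$ is good for some $\Pi$ containing all patterns of $\lambda$.*

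Suppose that $\mathcal C/\lambda$ is good, and let $\Pi$ be the set of patterns of $\lambda$. Sending each pattern to an occurrence gives a homomorphism $Q(\Pi)\to\mathcal C/\lambda$. It preserves tags and sends untagged elements to untagged ones. So $Q(\Pi)$ is good.

Conversely, let $Q(\Pi)$ be good, and let $\pi$ be an $m$-match in $\mathcal C/\lambda$. For each atom choose a preimage fact on $\mathcal C_m$. Group atoms, transitively, when they share a variable with untagged image. An untagged element has a single preimage, so the facts of a group lie on a connected set of at most $2k$ elements. Map each group into the copy of its pattern.

Terms shared between groups have tagged images, so these maps combine into an $m$-match in $Q(\Pi)$. It has the same annotations and tagged values as $\pi$, and it is untagged wherever $\pi$ is. Hence $\pi$ uses only tagged elements, and there are at most $j$ such matches.

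The same grouping transfers a clash to $Q(\Pi)$, provided that its two preimage facts lie on $\mathcal C_m$. As $\mathcal C$ has no clash, these facts lie on distinct elements or distinct pairs that are identified. Identified elements are tagged, so they belong to $\mathcal C_m$. An element outside $\mathcal C_m$ is untagged and has at most one tagged neighbour, so no pair containing it is identified with another. This proves Claim 2.

Goodness of $Q(\Pi)$ can be tested in polynomial time. Its facts with annotation dividing $m$, and hence its $m$-matches, can be listed. Two seeds $(Z_1,u_1)$ and $(Z_2,u_2)$ on one element or pair violate $(Z\sqsubseteq\neg Z',p)$ exactly when
$$u_1p\,L(Z_1,Z)\cap u_2\,L(Z_2,Z')\ne\emptyset.$$
This is a fixed Presburger condition on $u_1,u_2$.

*Arbitrary queries.* The machine guesses $\Pi$ and tests that $Q(\Pi)$ is good. It then verifies that some tagging has all its patterns in $\Pi$. It guesses the tags down to depth $2k$, checks the patterns there, and moves universally to an element of depth one.

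At an element $d$, it knows the tags down to $2k-1$ levels below $d$. It checks the patterns in this window, guesses the next level, and moves universally to a child in $\mathcal C_m$. It accepts if there is none.

Each tag is guessed at one place in the computation tree, and each pattern lies in some window. So the machine is correct by Claims 1 and 2. Windows have polynomial size, and the depth is at most $\deg m$.

To move from last monomial $u$ to a child $(S,uv)$, the machine spells out $S$ and $v$ universally, one symbol at a time. It accepts if the product stops dividing $m$ or the finished word is not a child. A move takes $O(\deg v)$ binary branchings, since $v\ne1$. Along a path these sum to $O(\deg m)$.

*Rooted queries.* In the proof of Claim 1, erase the tag of every element that has an untagged ancestor. The new quotient still maps to $\mathcal I$. Suppose that an $m$-match in it uses an untagged element. Since $q$ is rooted, the match uses an untagged child $d\in\mathcal C_m$ of a tagged element. Then $h(d)\notin\Delta$, although $h(d)$ occurs in an $m$-match in $\mathcal I$. This is a contradiction, so the quotient remains good.

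By Lemma 3(b), the tag of $d(S,u)$ is now a partial function of $\lambda(d)$, $S$ and $u$. An NP machine guesses the table of this function. The tagged subtree at an element depends only on its tag and its name or last letter. There are polynomially many such states, and graph search finds those that occur. The machine can therefore compute the set $\Pi$ of all patterns and test $Q(\Pi)$ in polynomial time. □

**Clause schemes.** For Theorem 3 we use propositional variables $P(w,\vec\imath)$. Here $P$ is one of finitely many symbols, $w\in\{0,1\}^*$, and $\vec\imath$ is a tuple of natural numbers of a length fixed by $P$.

A *scheme* $C$ has a direction $b\in\{0,1\}$ and a non-empty list of *literals* $\ell$. Each literal is a signed symbol $P_\ell$, placed at $w$ or at $wb$. The scheme also has a semilinear set $\varphi_C$ of tuples $(\vec n,(\vec\imath_\ell)_{\ell\in C})$. All entries of the $\vec\imath_\ell$ are below $N$, and all $\vec\imath_\ell$ begin with the same $\kappa$ entries $\vec\jmath$. We read $\vec\jmath$ as a number $j<N^\kappa$ in base $N$.

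A tuple of $\varphi_C$ and a word $w$ determine a clause. Let $\Phi(\vec n,j)$ be the set of all clauses belonging to $\vec n$ and $j$. For different $j$ these sets have disjoint variables. A distinguished *start scheme* $C_0$ is applied only at $w=\varepsilon$ and yields the unit clauses $G(\varepsilon,\vec\jmath)$.

**Lemma 4.** *Let $f$ be the coefficient function of an LU-series. There are constants $\kappa\ge1$ and $c$ with $f(\vec n)\le N^\kappa$, and finitely many schemes, such that:*

1. *If $f(\vec n)\le j$, then $\Phi(\vec n,j)$ is satisfiable. Otherwise, its clauses with $|w|\le cN$ are already unsatisfiable.*
2. *The symbols within each scheme are pairwise distinct.*
3. *Every scheme other than $C_0$ has a negative literal, and every scheme containing $G$ has a positive literal.*

*For an NP-series, the word $w=\varepsilon$ suffices.*

*Proof.* Choose $\kappa$ with $f(\vec n)\le N^\kappa$. Take a one-tape alternating machine that decides $f(\vec n)\le j$, given the entries of $\vec n$ and $\vec\jmath$ in unary on parallel tracks. We may assume that it starts in an existential state and halts in fewer than $N^{\kappa'}$ steps. On each path it meets at most $cN$ universal configurations, each with two successors.

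Give each pair $(w,\vec\jmath)$ a Cook–Levin tableau with $N^{\kappa'}$ rows and columns, indexed in base $N$. Give it also flags $G,H,\mathit{Act},\mathit{Dir}_0,\mathit{Dir}_1$. Suppressing $\vec\jmath$, the clauses other than the start clause say the following.

- $G(w)$ implies $H(w)$.
- $H(w)$ implies $\mathit{Act}(w)$, and that the first row at $w$ is the initial configuration.
- $\mathit{Act}(w)$ implies that the tableau at $w$ is a run ending in a universal or accepting configuration. Universal and halting configurations repeat from row to row. The exception is a universal configuration in the first row, which is followed by its $b$-th successor if $\mathit{Dir}_b(w)$ holds.
- $\mathit{Act}(w)$ implies $\mathit{Act}(wb)$ and $\mathit{Dir}_b(wb)$, and that the first row at $wb$ is the last row at $w$.

As in the proof of Fagin's theorem [1974], these are finitely many families of clauses of bounded length. Their indices are related by equality, lexicographic successor, being first or last, and comparison with entries of $\vec n,\vec\jmath$. These relations are Presburger definable with $N$ as a parameter.

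An accepting computation tree, cut at its universal configurations and extended by repeating accepting ones, gives a satisfying assignment. In it, $G$ and $H$ hold only at $\varepsilon$. Conversely, an assignment satisfying the clauses with $|w|\le cN$ describes such a tree, because no run at depth $cN$ can end in a further universal configuration. This proves 1, and 3 holds by inspection.

For 2, replace each symbol other than $G$ by copies $P^1,P^2,\dots$, and use the $l$-th copy in the $l$-th position of a clause. Add the schemes $\neg P^l(w,\vec\imath)\vee P^{l'}(w,\vec\imath)$ for $l\ne l'$. This preserves 1 and 3. For an NP machine, omit the last group of clauses. □

**Proof of Theorem 3.** We prove (b), and then list the changes for (a). Take the schemes of Lemma 4. The provenance variables are $t_1,\dots,t_d$, two variables $e$ and $z$, and a tuple $x_P$ for each symbol $P$, with one variable per index position. Let $\xi$ be the product of all variables in the tuples $x_P$.

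*The instance.* It has four parts, in which $b$ ranges over $\{0,1\}$.

(1) A binary tree is generated by
$$(\mathsf{Node}(o),e^2),\quad(E_b(o,o_b),e^3),\quad(\mathsf{Node}\sqsubseteq\exists E_b,e),\quad(\exists E_b^-\sqsubseteq\mathsf{Node},e).$$
In any model we can choose elements $o_w$, not necessarily distinct, with $\mathsf{Node}(o_w,e^{2+2|w|})$ and $E_b(o_w,o_{wb},e^{3+2|w|})$. Here $o_\varepsilon=o$, and $o_0,o_1$ are the named individuals.

(2) For each symbol $P$ and each variable $x$ in $x_P$, we add
$$(\mathsf{Node}\sqsubseteq A_P,e),\qquad(A_P\sqsubseteq A_P,x),\qquad(A_P\sqsubseteq\exists R_P,e).$$
So each $P(w,\vec\imath)$ requires an $R_P$-edge from $o_w$ annotated $e^{4+2|w|}x_P^{\vec\imath}$. If such an edge ends in the individual $c_b$, we say that $P(w,\vec\imath)$ *has value $b$*.

(3) The ends of these edges are collected in a concept $\mathsf{Val}$:
$$(\exists R_P^-\sqsubseteq\mathsf{Val},e),\quad(B(c_b),e^2),\quad(B\sqsubseteq B,v),\quad(B\sqsubseteq\mathsf{Val},e),\quad(\mathsf{Val}(c_0),ze).$$
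Here $v$ ranges over the variables of $e\xi$.

(4) There are *selector* individuals: one $g_C$ for each scheme, and one more, $g_*$. Each literal $\ell$ of each scheme $C$ has its own role $T_\ell$ and individual $a_\ell$. We add the following assertions, all annotated $e^2$:

- $T_\ell(g_C,c_0)$ if $\ell$ is positive, and $T_\ell(g_C,c_1)$ if it is negative;
- $T_\ell(g,a_\ell)$ for each selector $g\ne g_C$;
- $R_{P_\ell}(o,a_\ell)$ if $\ell$ is placed at $w$, and $R_{P_\ell}(o_b,a_\ell)$ if it is placed at $wb$.

For a constant $\zeta$ chosen below, define the semilinear sets
$$W_C=\Big\{\,t^{\vec n}\,e^l\,\xi^N\Big/\prod_{\ell\in C}x_{P_\ell}^{\vec\imath_\ell}\ :\ (\vec n,(\vec\imath_\ell))\in\varphi_C\Big\}.$$
Here $l=\zeta N$ for $C=C_0$, and $l\ge0$ is arbitrary otherwise. The exponents are non-negative by Lemma 4(2). Let $W_*$ consist of all monomials in our variables that have degree one in $z$.

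Write each of these sets as a union of linear sets $uv_1^*\cdots v_s^*$. For each linear set, take a fresh concept $K$ and add
$$(K(g),e^2u),\qquad(K\sqsubseteq K,v_i)\ \ (1\le i\le s),\qquad(K\sqsubseteq\mathsf{Sel},e),$$
where $g$ is the corresponding selector. The annotations derived for $\mathsf{Sel}(g_C)$ form the set $e^3W_C$, and likewise for $g_*$. We also write $W_C$ and $W_*$ for the sums of their elements.

*The query.* Let
$$q=\mathsf{Val}(y)\wedge\mathsf{Sel}(s)\wedge\bigwedge_C\tau_C,\qquad\tau_C=E_b(v_C,v'_C)\wedge\bigwedge_{\ell\in C}\big(T_\ell(s,p_\ell)\wedge R_{P_\ell}(v_\ell,p_\ell)\big).$$
Here $b$ is the direction of $C$. The term $v_\ell$ is $v_C$ or $v'_C$, according as $\ell$ is placed at $w$ or at $wb$. The $E_b$-atom is omitted if no literal is placed at $wb$. For the start scheme, $v_{C_0}$ is the name $o$.

*The intended models.* For a truth assignment $\alpha$, build a model $\mathcal I_\alpha$ as follows. Take distinct elements $o_w$, let the edge required by each propositional variable end in $c_0$ or $c_1$ according to $\alpha$, and close under the remaining inclusions. Build $\mathcal I_\infty$ in the same way, but let all these edges end in fresh elements.

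In $\mathcal I_\alpha$, the atom $\mathsf{Val}(y)$ has provenance $ze+V$, where
$$V=\frac{2e^3}{\prod_{v\mid e\xi}(1-v)}+\sum_\ell e^3$$
and $v$ ranges over variables. These $\mathsf{Val}$-facts do not depend on $\alpha$ and hold in every model. We call them *forced*.

Consider $\tau_C$ in the intended models. If $s$ is a selector other than $g_C$, there is exactly one match, given by $p_\ell=a_\ell$, $v_C=o$ and $v'_C=o_b$. Its monomial is a power of $e$, and it exists in every model.

If $s=g_C$, there is no match in $\mathcal I_\infty$. In $\mathcal I_\alpha$, a match consists of a word $w$ (empty for $C_0$) and arbitrary index tuples $\vec\imath\,'_\ell$ at which $\alpha$ falsifies all literals of $C$. Its monomial is $e^{\gamma_C(|w|)}\prod_\ell x_{P_\ell}^{\vec\imath\,'_\ell}$, for an affine function $\gamma_C$. Let $\tau_C^\alpha$ be the sum of these monomials. Then
$$\mathsf{prov}_{\mathcal I_\alpha}(q)=(ze+V)\,(e^{\eta_*}W_*+U_\alpha),\qquad U_\alpha=\sum_Ce^{\eta_C}W_C\,\tau_C^\alpha.\tag{1}$$
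The constants $\eta_*,\eta_C$ and the functions $\gamma_C$ do not depend on $\zeta$.

Choose $\zeta$ so that $1+\eta_C+\gamma_C(i)$ and $\eta_*+5+2i$ are at most $\zeta N$, for all $C$, all $N\ge2$ and all $i\le cN+1$. Put
$$\Psi=(ze+V)\,e^{\eta_*}W_*,\qquad\eta=1+\eta_{C_0}+\gamma_{C_0}(0),\qquad m_{\vec n}=z\,e^\eta\,t^{\vec n}(\xi e^\zeta)^N.$$
The series $\Psi$ is rational. We prove
$$\mathsf{Prov}_{\mathcal K}(q)=\Psi+\sum_{\vec n}f(\vec n)\,m_{\vec n}.\tag{2}$$
This is the required identity, with $u=\xi e^\zeta$ and $u_0=ze^\eta u^2$.

*Lower bound in (2).* Every model contains the matches counted by $\Psi$. They use $g_*$ and a forced $\mathsf{Val}$-fact. For each $j<f(\vec n)$ we find a further $m_{\vec n}$-match. Consider the clauses of $\Phi(\vec n,j)$ with $|w|\le cN$.

Suppose that some variable $P(w,\vec\imath)$ in them has no value. Its edge ends outside $\{c_0,c_1\}$ and gives a $\mathsf{Val}$-fact annotated $e^{5+2|w|}x_P^{\vec\imath}$. This fact is not forced, since forced facts outside $\{c_0,c_1\}$ have annotation $e^3$. Use it with $s=g_*$. By the choice of $\zeta$, an element of $W_*$ completes the monomial to $m_{\vec n}$.

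Otherwise, choose a value for each of these variables. By Lemma 4(1), some clause is false, say one of scheme $C$. Take $s=g_C$, match $\tau_C$ to the edges that falsify the clause, and use the fact $\mathsf{Val}(c_0,ze)$. The element of $W_C$ that belongs to this clause, with a suitable $l$, completes the monomial to $m_{\vec n}$.

In both cases the match is not counted by $\Psi$. Moreover, $\vec\jmath$ can be read from the annotation of the unforced fact or of a falsifying edge. So different $j$ give different matches.

*Upper bound in (2).* For each monomial $m$ we give a model attaining the claimed coefficient. If $z\nmid m$, take $\mathcal I_\infty$. All its matches use $g_*$, so it has no $m$-match.

If $z\mid m$, then (1) gives $[m]\mathsf{prov}_{\mathcal I_\alpha}(q)=[m]\Psi+[m](zeU_\alpha)$. Let $\vec n$ list the exponents of the $t_i$ in $m$. There are three cases.

- *The monomials $m$ and $m_{\vec n}$ differ in a variable outside $x_G$.* Then $C_0$ contributes nothing to $[m](zeU_\alpha)$. Let $\alpha$ be false everywhere. By Lemma 4(3), $\tau_C^\alpha=0$ for all other schemes.
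- *They differ, but only in $x_G$.* Then only schemes containing $G$ can contribute. Let $\alpha$ be true everywhere. By Lemma 4(3), $\tau_C^\alpha=0$ for these schemes.
- *They are equal.* As the symbols of a scheme are distinct, a contribution requires $\vec\imath\,'_\ell=\vec\imath_\ell$ for all $\ell$. So it comes from a false clause of some $\Phi(\vec n,j)$. For $j\ge f(\vec n)$, let $\alpha$ satisfy $\Phi(\vec n,j)$, and make all other variables false. The false clauses are then the start clauses with $j<f(\vec n)$, and each contributes exactly one.

This proves (2), and hence (b).

For (a), keep only $(\mathsf{Node}(o),e^2)$ from part (1), and put $v_C=o$ for all schemes. Turn $B$ and $\mathsf{Val}$ into roles whose assertions have first argument $o$. Replace $\exists R_P^-\sqsubseteq\mathsf{Val}$ by $R_P\sqsubseteq\mathsf{Val}$, and the atom $\mathsf{Val}(y)$ by $\mathsf{Val}(o,y)$. The query is now rooted, and the argument applies unchanged with $w=\varepsilon$. □

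**Proof of Corollary 1.** All unary NP languages are in P if and only if $\mathrm E=\mathrm{NE}$. All unary PSPACE languages are in P if and only if $\mathrm E=\mathrm{ESPACE}$ [Book, 1974]. A tuple $(\vec n,j)$ of fixed length can be coded as one number of polynomial magnitude, and alternating polynomial time is PSPACE [Chandra et al., 1981]. So Theorem 2 gives both "if" directions.

The coefficients of a fixed rational series are computable in time polynomial in the degree. By Theorem 3, efficient extraction for provenance thus gives efficient extraction for all NP-series, or all LU-series, respectively.

For a unary NP language $J$, apply this to the indicator function of its complement. A unary language $J$ decidable in space $n^a$ is decidable in alternating time $O(n^{2a})$ [Chandra et al., 1981]. So the indicator function of $\{n^{2a}:1^n\in J\}$ defines an LU-series. In both cases we obtain $J\in\mathrm P$. □

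## B Proofs for Section 4

**Proof of Theorem 4.** By Lemma 3, $m$ is in the support exactly when $\mathcal C$ has an $m$-match. The children of an element with last letter $(S,u)$ have the letters $(T,uv)$ with
$$v\in L(\exists S^-,\exists T)\setminus L(S^-,T).$$
This set is semilinear and independent of $u$. By closure under union, product and star, the set of all $u$ for which the letter $(S,u)$ occurs in $\mathcal C$ is semilinear.

The image of a connected component of $q$ either has depth at most $k$, or lies within $k$ levels below one anonymous element. The subtree at that element depends only on its last letter. In both cases, the possible annotation tuples of the component are Presburger definable, as in the proof of Theorem 1. Components interact only through annotation variables. Hence the support is effectively semilinear.

Write the support as a disjoint union of linear sets $uv_1^*\cdots v_s^*$ with independent periods. If some period has weight at least $1$, the value is infinite.

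Otherwise, let $\sigma<1$ bound the weights of all periods. By Lemma 1, the monomial $uv_1^{a_1}\cdots v_s^{a_s}$ contributes at most $M(1+a)^r\sigma^a$, where $a=\sum_ia_i$ and $M,r$ are computable. So the series converges with a computable tail bound. Each coefficient is computable, by trying the finitely many taggings in the proof of Theorem 2. Finite partial sums then give any prescribed precision. □

**Proof of Lemma 2.** *A polynomial identity.* For $0\le i\le\delta$ and all $n\ge0$, the coefficient of $t^n$ in $t^i/(1-t)^{2\delta}$ is
$$b_i(n)=\frac{(n-i+1)(n-i+2)\cdots(n-i+2\delta-1)}{(2\delta-1)!}.$$
Each $b_i$ is $\omega$ times a polynomial of degree $\delta$. The $b_i$ are linearly independent, since $b_i(n)=0$ for $0\le n<i$ and $b_i(i)=1$. So they span all products of $\omega$ with a polynomial of degree at most $\delta$.

Apply this in each variable, writing $t_j=x_jy_j$. We obtain
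$$\sum_{\vec n}\big(p(\vec n)^2-1\big)\prod_j\omega(n_j)\,t_j^{n_j}=\frac{Q(t_1,\dots,t_d)}{\prod_j(1-t_j)^{2\delta}},\tag{3}$$
where $Q$ is computable and has degree at most $\delta$ in each variable. Multiplying by the denominator shows that $Q$ has integer coefficients. Write $Q=Q_2-Q_1$, where $Q_1,Q_2$ are non-zero and have natural coefficients. Put $G_i=Q_i/\prod_j(1-t_j)^{2\delta}$.

*The instance.* The ontology consists of
$$(C\sqsubseteq\exists R,r),\quad(\exists R^-\sqsubseteq D,s),\quad(A_j\sqsubseteq B_j,x_j),\quad(B_j\sqsubseteq A_j,y_j)\qquad(1\le j\le d).$$
The query is $D(y')\wedge R(c_1,y)\wedge R(w,y)\wedge\psi(w)$, where
$$\psi(w)=T(w,v)\wedge\bigwedge_{j\le d,\ l\le\delta}\big(E_{jl}(v,u_{jl})\wedge E'_{jl}(v,u'_{jl})\wedge A_j(u_{jl})\wedge B_j(u'_{jl})\big).$$

We assert $C(c_1)$, $C(c_2)$, and $A_j(a)$ and $B_j(b)$ for all $j$. Write $Q_i$ as a sum of terms $t_1^{k_1}\cdots t_d^{k_d}$, with repetitions. For each occurrence of a term, take a fresh individual $g$ and assert:

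- $T(c_i,g)$;
- $E_{jl}(g,b)$ and $E'_{jl}(g,a)$ for $l\le k_j$;
- $E_{jl}(g,a)$ and $E'_{jl}(g,b)$ for $l>k_j$.

All assertions with the same predicate $P$ receive the same monomial $\gamma_P$. For a fixed mapping, use one copying rule per predicate and label all tuples with one variable.

For unique labels, let $P(\vec a_0),\dots,P(\vec a_{M-1})$ be the assertions for $P$. Store the tuples $(i,\,i+1\bmod M,\,\vec a_i)$ in a relation $P^*$, with distinct labels. Use the single rule
$$P(\vec z_0)\leftarrow P^*(i_0,i_1,\vec z_0)\wedge P^*(i_1,i_2,\vec z_1)\wedge\dots\wedge P^*(i_{M-1},i_0,\vec z_{M-1}).$$
Its applications are the $M$ rotations of the cycle. Each uses every tuple once, so all resulting assertions have the same monomial.

*The provenance.* Over the derived facts, $A_j(a)\wedge B_j(b)$ has provenance $\gamma_{A_j}\gamma_{B_j}/(1-t_j)^2$. The swapped pair $A_j(b)\wedge B_j(a)$ has $t_j$ times this provenance. Thus $\psi(c_i)$ has provenance $\mu'G_i$, for a monomial $\mu'$ independent of $i$. Put $\mu=\gamma_C^3r^3s\mu'$.

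Every model has elements $h_i$ with $R(c_i,h_i,\gamma_Cr)$ and $D(h_i,\gamma_Crs)$. If $h_1\ne h_2$, the matches with $y'\in\{h_1,h_2\}$, $y=h_1$ and $w=c_1$ contribute at least $2\mu G_1$. If $h_1=h_2$, those with $y'=y=h_1$ and $w\in\{c_1,c_2\}$ contribute at least $\mu(G_1+G_2)$. Both bounds are attained, by taking fresh $h_i$ and adding only derived facts. Hence
$$\mathsf{Prov}_{\mathcal K}(q)=2\mu G_1+\mu\min(0,\,G_2-G_1).$$
By (3), the coefficient of $t^{\vec n}$ in $G_2-G_1$ is negative exactly when $p(\vec n)=0$. In that case it equals $-\prod_j\omega(n_j)$. Take $\Psi=2\mu G_1$. □

**Proof of Theorem 5.** By Theorem 4, the value is finite and computable to any precision. Strict inequalities with $\theta$ are therefore semi-decidable, so both problems are in $\Pi^0_1$.

By the Davis–Putnam–Robinson–Matiyasevich theorem [Matiyasevich, 1993], there is an integer polynomial $U(a,\vec n)$ for which $\{a\in\mathbb N:\exists\vec n\in\mathbb N^d\ U(a,\vec n)=0\}$ is $\Sigma^0_1$-complete. Take the ontology and query of Lemma 2 for this $d$ and for $\delta=2\deg U$.

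Given $a$, apply the lemma to $p=U(a,\cdot)$ and compute the rational number $\theta=\nu(\Psi)$. The value of the provenance equals $\theta$ if $p$ has no zero in $\mathbb N^d$, and is smaller otherwise. □

**Proof of Corollary 2.** Let $H=\sum_nH_nx^n$, where the $H_n$ are series in other variables. Suppose that $H_n\ne0$ exactly when $n$ is a square. We show that $H$ is not D-finite.

Otherwise, $H$ would satisfy a non-trivial linear differential equation in $x$ with polynomial coefficients. Comparing coefficients gives a recurrence $\sum_{i=0}^sp_i(n)H_{n+i}=0$ for all large $n$. Here the $p_i$ are polynomials in $n$ and the other variables, and some $p_i$ is non-zero. Choose $n$ so that $n+i$ is a large square and $p_i(n)\ne0$. Exactly one term of the sum is then non-zero, a contradiction.

For (i), apply Lemma 2 to $p=n_2-n_1^2$ and take $x=x_2$. For (ii), apply Theorem 3(a) to the indicator function of the squares and take $x=t_1$. In both cases the provenance differs from a rational series by such an $H$.

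Finally, given a Turing machine, let $f(n)=1$ if it halts within $n$ steps, and $f(n)=0$ otherwise. Theorem 3(a) effectively realizes this NP-series. With all weights $1/2$, the provenance has value $\nu(\Psi)$ if and only if the machine never halts. □
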